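# Defending a Static Target with Many Slow Defenders: The Barrier in the Slow Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planar target-defense game between one fast attacker and a large team of slow defenders with capture radius $r$. We let $r\to0$ with $O(1/r)$ defenders, who start outside a fixed disk around the attacker. Each defender is given mass $2r$, and the initial mass distribution converges to a measure $\mu$. Let $V$ be the supremum of the linear densities that $\mu$ supplies along closed curves separating the attacker from the target. If $V>1$, then at every positive speed ratio the defenders win for all small $r$. If $V<1$, the attacker wins for all small $r$, provided the speed ratio is below a threshold. This threshold depends on $\mu$ and the geometry, but not on the number of defenders. Consequently, as $r$ and the speed ratio tend to zero at arbitrary relative rates, the smallest successful team has asymptotically the size of the best stationary one.

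## I. Introduction

In a target-defense game, an attacker tries to reach a set that its opponents protect [1]. A defender slower than the attacker can still interpose its capture disk and force a detour. Fu and Liu [2] studied this mechanism for a target area. Das, Dorothy, Bell and Shishika [3] used it to construct a barrier for one defender and a point target.

A large target requires a team. Encirclement strategies give sufficient conditions for a team to succeed [4], and Otte and Groß [5] computed the perimeter that a relay can hold when the players move along that perimeter. Necessary conditions in the open plane are harder, because they must account for every way in which defenders can block, regroup and meet the attacker again. At a fixed speed ratio and with $r\to0$, each defender can travel an unbounded number of capture radii during the engagement, so any particular gap can be closed.

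The closest earlier results on the attacker's side are of two kinds. Chernous'ko [6], and later Abrahamsen et al. [7], showed that a faster evader escapes any finite team, with a clearance that shrinks at least geometrically in the team size. On the $n\times n$ grid, Balister, Bollobás, Narayanan and Shaw [8] proved that a sufficiently fast robber evades $\exp(c\log n/\log\log n)$ cops, and conjectured the order $n^{1-o(1)}$. In the other direction, Gillott [9] showed that $O(n^{0.999})$ cops can close a corridor of width $n$ against a moderately faster robber. Mobility can therefore change even the order of magnitude of the answer.

We determine the barrier for large teams in the limit of small speed ratio (Theorems 1 and 3). The result differs from the work above in three ways. First, it gives an exact threshold, in place of an order of magnitude. Second, it applies to every limiting deployment and does not restrict where the defenders move. Third, the permitted speed ratio does not deteriorate as the team grows. It does depend on the limiting deployment and the geometry, and the value our proof provides is extremely small. The critical case $V=1$ is not decided.

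Several ideas are borrowed. Approaching a disk along a tangent and rounding it with a small outward velocity comes from [10], [3]. Consulting the opponent's strategy on a revised journey, and charging detours to obstacles kept on one side, come from the solutions of the angel problem by Máthé [11] and Kloster [12]. Lemma 2 is a one-sided argument of John–Nirenberg type [13].

Section II states the game. Section III treats the defenders' winning region and reduces the attacker's task to a discrete game. Section IV shows how to cross an undermanned strip. Section V derives the barrier and the optimal team size, and Section VI gives examples.

## II. Problem Formulation

The attacker $x_A$ and the defenders $y_1,\dots,y_N$ follow Lipschitz paths in $\mathbb R^2$ with

$$\|\dot x_A\|\le1,\qquad \|\dot y_i\|\le\nu<1 .$$

Capture occurs when $\|x_A-y_i\|<r$ for some $i$. The target $\mathcal T$ is a nonempty bounded open set with finitely many components. The attacker starts at the center $\mathbf a$ of an open disk $B_0$ of radius $\rho_0$, disjoint from $\mathcal T$. The defenders start outside $B_0$ and may afterwards go anywhere.

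All positions are observed. The *attacker wins* if it has a strategy that reaches $\mathcal T$ before capture against all defender motions. The *defenders win* if they can prevent this forever. Our attacker strategy samples the state at discrete times, and our defender strategy is open loop.

Fix $\mathcal T$ and $B_0$. Consider a sequence of games with $r_k\to0$ and $N_kr_k$ bounded, in which

$$\mu_k\triangleq 2r_k\sum_{i=1}^{N_k}\delta_{y_i(0)}\longrightarrow\mu$$

against compactly supported continuous functions. Then $\mu$ is finite and $\mu(B_0)=0$.

A *fence* $\mathcal C$ is a finite family of rectifiable Jordan curves such that every path from $\mathbf a$ to $\mathcal T$ meets one of them. Let $\mathcal H_{\mathcal C}$ be the sum of their arclength measures, and define

$$V\triangleq\sup\{c\ge0:\ c\,\mathcal H_{\mathcal C}\le\mu\ \text{ for some fence }\mathcal C\}.$$

We will show that $V=1$ separates the two winning regions.

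## III. Fences and Gaps

### A. Closing a Fence

**Theorem 1 (Defender Win Condition).** *If $V>1$, then for every $\nu>0$ the defenders win for all sufficiently large $k$.*

*Proof.* Choose $1<c'<c$ and a fence with $c\mathcal H_{\mathcal C}\le\mu$. It avoids $B_0$, so the attacker cannot reach it before time $\rho_0$. Take a square grid with $\mu$-null lines and cells of diameter less than $\nu\rho_0$. Place stations along each curve, off the grid lines, at equal arclength spacing asymptotic to $2r_k/c'$.

An open cell $Q$ that meets the fence contains $(c'\mathcal H_{\mathcal C}(Q)+o(1))/(2r_k)$ stations and $(\mu(Q)+o(1))/(2r_k)$ defenders. For large $k$, each station can thus be occupied before time $\rho_0$ by a defender from its own cell. The capture disks then cover the fence. ∎

### B. Passing Through Gaps

Until the end of Section IV we scale lengths so that $r=1$. Let $\eta$ be a sufficiently small power of $1/2$, and set

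$$\beta=\tfrac1{300},\quad \gamma=27\beta,\quad \kappa=2^{35}\eta^8,\quad \varepsilon=16\kappa,$$

$$R=1/\varepsilon,\quad \sigma=R/\eta,\quad \Lambda=4\sigma/\varepsilon,\quad \delta=\eta^3 .$$

In these two sections $C$ denotes absolute constants.

A *$\rho$-cluster* is a connected component of the union of the closed disks of radius $\rho$ about the defenders. It is *small* if its diameter is less than $\sigma$. It *encloses* every point outside the unbounded component of its complement.

In each round of the *token game*, the attacker moves a token by at most $2$, and then each defender moves by at most $\varepsilon^3$. A state is *blocked* if a $(1+\eta)$-cluster that is not small comes within distance $2$ of the token. A play is *legal* if no state is blocked and every $\Lambda$ consecutive token steps form a path of diameter at least $\sigma$.

**Lemma 1.** *There is $\nu_1(\eta)>0$ with the following property. Suppose that $\nu\le\nu_1$, that the attacker starts at the token, and that no defender is initially within $10\Lambda$ of it. Then the attacker can accompany any legal play without capture, ending each round within $2\Lambda$ of the token.*

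*Proof.* Let each round last $\tau=C\Lambda^2/\eta$, and put $\nu_1=\varepsilon^3/\tau$ and $\rho_j=1+j\eta/4$ for $j=1,\dots,4$. Write $y(t)$ for the defender configuration after round $t$, and $\Gamma_t$ for the token's path in the last $\Lambda$ rounds.

For the first $\Lambda$ rounds the attacker walks with the token. Afterwards it ends round $t$ at a point $a_t\in\Gamma_t$ enclosed by no $\rho_3$-cluster of $y(t-1)$ that meets $\Gamma_t$. This condition holds for $t=\Lambda$.

Consider round $t+1$, and let $\Gamma=\Gamma_t\cup\Gamma_{t+1}$. Since $\Lambda\varepsilon^3\le\eta/4$ and no state was blocked, every $\rho_3$-cluster of $y(t)$ meeting $\Gamma$ is small. The sets enclosed by these clusters are compact, are nested or disjoint, and have diameter less than $\sigma$. They cannot cover the connected set $\Gamma_{t+1}$, so $a_{t+1}$ exists.

A $\rho_2$-cluster of $y(t)$ meeting $\Gamma$ is also small. If it enclosed $a_t$, it would meet $\Gamma_t$ and lie in a $\rho_3$-cluster of $y(t-1)$ enclosing $a_t$, which is excluded. Likewise it cannot enclose $a_{t+1}$. Following $\Gamma$ and detouring along outer boundaries of $\rho_2$-clusters therefore joins $a_t$ to $a_{t+1}$, within $\sigma$ of $\Gamma$ and with clearance $\rho_2$ from $y(t)$.

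Replace this path by one through the centers of the grid squares of side $\eta/16$ that it meets, using each square at most once. The new path has length at most $\tau$ and clearance at least $\rho_1>1+\varepsilon^3$. ∎

## IV. The Blocking Game

A token game with a bounded number of rounds is determined, by backward induction. It thus suffices to fix a defender strategy and find one successful path against it. We find this path by a search that may delete its latest steps. Adding or deleting a step moves each defender by at most $\varepsilon^3$.

The search keeps every obstruction it has met on its right. It backtracks when it is blocked, and also when its path has bent noticeably to the left. The second kind of backtracking shortens the detours enough to pay for itself.

### A. Admissible Routes

Let $e(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=e(\theta+\pi/2)$. A *route* is a sequence of headings $\theta_u\ge0$, indexed by the integers $u\le t$, with nodes

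$$x_u=x_{u-1}+e(\theta_u)+\varepsilon n(\theta_u),\qquad x_0=0 .$$

Headings are **not** reduced modulo $2\pi$. We set $\theta_u=0$ for $u\le0$; these steps are only a convention. The interval $(s,t]$ consists of steps $s+1,\dots,t$.

For $\omega\ge0$ put

$$Y_\omega(u)=\langle x_u,n(\omega)\rangle,\qquad Z_\omega(u)=Y_\omega(u)-\varepsilon u .$$

A step with relative heading $\psi=\theta-\omega$ changes $Y_\omega$ by $\xi(\psi)\triangleq\sin\psi+\varepsilon\cos\psi$. Its change in $Z_\omega$ lies in $[-2,\sin\psi]$, vanishes for $\psi=0$, and is nonnegative for $0\le\psi\le\pi/2$.

A *$(\beta,\eta)$-bend* in an interval $I$ is a pair of sets $A,B\subset I$, each of size at least $\eta|I|$, such that $A$ entirely precedes $B$ and $\min_B\theta\ge\max_A\theta+\beta$. A route without such a bend is *regular*. In a regular route $\theta_{u+1}<\theta_u+\beta$.

**Lemma 2.** *A regular route has no $(\gamma,\kappa)$-bend.*

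*Proof.* We show, for any $\beta>0$ and $\eta\le1/32$, that a sequence without $(\beta,\eta)$-bends has no $(3\beta,32\eta^2)$-bend. Three applications give the lemma. Let $\ell=\lfloor1/(4\eta)\rfloor$.

Suppose $A$ precedes $B$ in $I$, with $|B|\ge|A|$, $\theta\le\omega$ on $A$, and $\theta\ge\omega+\beta$ on $B$. We claim that at least $\ell|A|/2$ steps of $I$ with $\theta<\omega+\beta$ precede at least half of $B$.

Starting at the first element of $A$, take the shortest interval $J$ with $|J|=\ell|A\cap J|$. Repeat from the next uncovered element. This gives disjoint intervals of total size $\ell|A|$, and $A$ has density at least $1/\ell$ in every initial segment of each.

Only the last interval can meet $B$. It contains less than half of $B$, since otherwise it would contain a $(\beta,\eta)$-bend. Hence all the intervals lie in $I$ and precede half of $B$. The first $\lceil|J|/4\rceil$ steps of each $J$ include at least $\eta|J|$ elements of $A$. Therefore fewer than $\eta|J|$ of its other steps have $\theta\ge\omega+\beta$. So at least half of $J$ has $\theta<\omega+\beta$, proving the claim.

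Now take a $(3\beta,32\eta^2)$-bend with $|A|=|B|$. Apply the claim, and apply it again with time reversed and headings negated. We obtain a set with $\theta<\omega+\beta$ preceding a set with $\theta>\omega+2\beta$. Each has size at least $\ell|A|/4\ge\eta|I|$, a contradiction. ∎

A *run above $\omega$* is a maximal interval of steps with headings greater than $\omega$. It is *closed* if another step follows it. A regular route is *admissible* if, for every $\omega\ge0$, every closed run above $\omega$ ending at node $b$, and every step $u+1$ of that run,

$$\sin(\theta_{u+1}-\omega)\ge0\ \Longrightarrow\ Z_\omega(b)\ge Z_\omega(u)+R\bigl(1-\cos(\theta_{u+1}-\omega)\bigr).\tag{1}$$

The next three lemmas concern admissible routes and $\omega\ge0$.

**Lemma 3.**

*(a) At the end of a closed run above $\omega$, $Z_\omega$ is at least its value at the start of the run, and at least its value at any node of the run minus $1$.*

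*(b) If $\theta_v\le\omega$ and $u\le v$, then*

$$Z_\omega(v)\ge Z_\omega(u)-1-2\,\#\{j\in(u,v]:\theta_j<\omega\}.$$

*The term $-1$ can be omitted if $\theta_u\le\omega$.*

*Proof.* The first step of a run has $0<\psi<\beta$, so (1) applies to it. For a later node, apply (1) to the last step before that node with $\sin\psi\ge0$. That step raises $Z_\omega$ by at most $1$, and the following steps up to the node do not raise it. This proves (a). Summing over runs and the remaining steps gives (b). ∎

This proof uses regularity only before the step that closes the last run.

**Lemma 4.** *Let $T=t-s\ge1$. Suppose at least $T/10$ steps of $(s,t]$ have $\theta\ge\omega+7\pi/4$. Then there is $u<s$ such that all headings in $(u,s]$ exceed $\omega$ and*

$$Y_\omega(u)\ge Y_\omega(s)+T/(4\varepsilon^2).$$

*The same inequality then holds for $Z_\omega$.*

*Proof.* Let $T_j=T/\varepsilon^j$ and $I_j=(t-T_j,t]$. Let $h_j$ be the largest number such that at least a tenth of $I_j$ has $\theta\ge h_j$. Since $T_j/10\ge\kappa T_{j+1}$, Lemma 2 shows that all but $(\varepsilon+\kappa)T_{j+1}$ steps of $I_{j+1}$ have $\theta>h_j-\gamma$. In particular, $h_{j+1}>h_j-\gamma$.

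Eventually $h_j=0$. Take the first $j$ with $h_j\le\omega+3\pi/2$; then $j\ge2$. All but $0.101T_j$ steps of $I_j$ have $\psi\in(3\pi/2-\gamma,3\pi/2]$, where $\xi\le-0.99$. Hence, on any subinterval $(v,v']$ of size at least $0.49T_j$,

$$Y_\omega(v')-Y_\omega(v)\le-0.99(v'-v)+0.21T_j\le-T_j/4.\tag{2}$$

At most $(\varepsilon+\kappa)T_j$ steps of $I_j$ have $\theta<\omega$. If a step in the second half of $I_j$ had $\theta\le\omega$, then Lemma 3(b), applied from the start of $I_j$, would contradict (2). Take $u=t-T_j/2$ and apply (2) to $(u,s]$. ∎

The *low heading* of an interval of size $T$ is the least $m$ such that at least $\kappa T$ of its steps have $\theta\le m$.

**Lemma 5.** *Let $(s,t]$ have size $T\ge1$ and low heading $m$, and put $\Delta=x_t-x_s$.*

*(a) If $u\ge s$ and some step of $(u,t]$ has $\theta\le m$, then $Z_m(t)\ge Z_m(u)-1-\varepsilon T/4$.*

*(b) Either $\langle\Delta,n(m)\rangle\ge R-2+3\varepsilon T/4$, or $\langle\Delta,e(m+\pi/4)\rangle\ge T/2$.*

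*Proof.* Let $v$ be the last step of the interval with $\theta\le m$. Fewer than $\kappa T$ steps have $\theta<m$. By Lemma 2, fewer than $\kappa T$ steps after $v$ have $\theta\ge m+\pi/2$. Lemma 3(b) now gives (a), since $4\kappa=\varepsilon/4$.

If no step of $(s,v]$ has $\theta\ge m+\pi/2$, then all but $2\kappa T$ headings lie in $[m,m+\pi/2]$. This gives the second alternative in (b).

Otherwise let $i+1$ be the first such step, and let $b$ end its run above $m$. Let $j+1\le i+1$ be the last step of this run with $\sin\psi\ge0$, where $\psi=\theta-m$. Then $Z_m(i)\le Z_m(j)+1$. There are two cases for step $j+1$.

- If $\psi\le\pi$, then $\psi\ge\pi/2$, because either $j=i$ or the next relative heading exceeds $\pi$. So (1) gives $Z_m(b)\ge Z_m(j)+R$.
- If $\psi\ge2\pi$, Lemma 4 for this single step and Lemma 3(a) give the same inequality.

Thus $Z_m(b)\ge Z_m(i)+R-1$. The steps of the run lying in $(s,i]$ do not decrease $Z_m$. Treating all other steps as in (a) gives $Z_m(t)-Z_m(s)\ge R-2-\varepsilon T/4$, which is the first alternative. ∎

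In particular,

$$T\ge10R\ \Longrightarrow\ \langle\Delta,n(m)\rangle>0\ \text{ and }\ \|\Delta\|\ge R+\varepsilon T/2.\tag{3}$$

So a concatenation of unblocked admissible routes, each with at least $\Lambda$ steps, is legal.

### B. Circumnavigating the Obstructions

The search keeps a current route, ending at node $t$, and a finite set of *marks*. A mark $p$ is a stored admissible route whose last node $x_p$ was blocked. It has an *attachment index* $s\le t$, up to which it agrees with the current route. Its remaining $L\ge10R$ steps form its *branch*.

Let $m_p$ be the low heading of the branch, and let $\Delta_p=x_p-x_s$. By (3), $\Delta_p$ has a direction $\alpha_p\in(m_p,m_p+\pi)$. Put $\hat\alpha_p=\min\{m_p+\pi,\alpha_p+\pi/2\}$. Then

$$\langle\Delta_p,n(\omega)\rangle\le-R-\varepsilon L/2\qquad(\hat\alpha_p\le\omega\le\alpha_p+\pi/2).\tag{4}$$

It suffices to check $\omega=\hat\alpha_p$. If $\hat\alpha_p=\alpha_p+\pi/2$, use (3). Otherwise $\langle\Delta_p,e(m_p)\rangle<0$, and either alternative of Lemma 5(b) gives (4).

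For $u\ge s$, define the *radius*, *demand* and *ceiling* of $p$ by

$$R_p(u)=R+\varepsilon L/4+\varepsilon(u-s),$$

$$q_p(\omega,u)=\langle x_p-x_u,n(\omega)\rangle+R_p(u),$$

$$c_p(u)=\min\{\hat\alpha_p,\theta_{s+1},\dots,\theta_u\}.$$

Note that $q_p(\omega,u)+Z_\omega(u)$ does not depend on $u$.

A *cut to $s$* deletes the steps after $s$ and lowers every larger attachment index to $s$. Starting from $t=0$ with no marks, the search repeats the following iteration.

1. Append a step with heading
$$\theta_{t+1}=\sup\bigl(\{0\}\cup\{\omega:\ \omega<c_p(t)\text{ and }q_p(\omega,t)>0\text{ for some }p\}\bigr),\tag{5}$$
and increase $t$.
2. If some interval $(s,t]$ now has a $(\beta,\eta)$-bend, cut to $s$.
3. Otherwise, if the new node is blocked, store the route as a mark attached at $t$, and cut to $t-10R$.

The search stops if a cut makes $t\le0$. After each iteration the current route is regular. Each of its steps of positive index obeys (5) for the marks attached before that step, since those marks have not changed. By continuity,

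$$\theta_{u+1}\le\omega<c_p(u)\ \Longrightarrow\ q_p(\omega,u)\le0.\tag{6}$$

**Lemma 6.** *The routes produced by the search satisfy (1). Every step with $\theta=\theta_{t+1}>0$ has a* guide, *that is, a mark $p$ with $c_p(t)\ge\theta$ such that, for some $h\in[0,\|x_p-x_t\|]$ and all $\omega$,*

$$q_p(\omega,t)=h\sin(\theta-\omega)+R_p(t)\bigl(1-\cos(\theta-\omega)\bigr).\tag{7}$$

*Proof.* We use induction. Suppose step $t+1$ closes a run above $\omega$. Let $u+1$ be a step of that run with $\sin\psi\ge0$, and let $p$ be its guide. By (7), $q_p(\omega,u)\ge R(1-\cos\psi)$. Also $c_p(t)>\omega$, so $q_p(\omega,t)\le0$ by (6). This proves (1).

Now let $\theta>0$, and let $p$ realize the supremum in (5). Then $q_p(\cdot,t)$ is positive at points approaching $\theta$ from below. We claim that $q_p(\theta,t)\le0$. If $\theta<c_p(t)$, this is (6).

If $\theta=c_p(t)$, no step since the attachment index $s$ has heading below $\theta$. When $\theta=\hat\alpha_p$, (4) gives $q_p(\theta,s)\le-2$, and Lemma 3(b) proves the claim. Otherwise let $u>s$ be the first step with $\theta_u=\theta$. Then $q_p(\theta,u)=q_p(\theta,u-1)\le0$ by (6), and Lemma 3(b) applies without the term $-1$.

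Thus $q_p(\theta,t)=0$, and the derivative $-\langle x_p-x_t,e(\theta)\rangle$ at this zero is nonpositive. Hence $x_p-x_t=he(\theta)-R_p(t)n(\theta)$ with $h\ge0$, which gives (7). ∎

The next lemma ensures that the defenders near an old mark are not counted again.

**Lemma 7.** *Suppose the current route is regular. Let $p$ be attached at $s$, with branch length $L$, and let $T=t-s$. Then*

$$\|x_t-x_p\|\ge R/40+\varepsilon^3(L+T).$$

*Proof.* If $T\le\|\Delta_p\|/4$, the distance is at least $\|\Delta_p\|/2$, and (3) suffices. Otherwise $T\ge R/4+\varepsilon L/8$, and it is enough to bound the distance below by

$$\min\{T/5,\ R-2+3\varepsilon T/4\}.$$

Let $m$ be the low heading of $(s,t]$, and write $\alpha=\alpha_p$.

*Case 1: $m\le\alpha+\pi/2$.* If $m\ge\hat\alpha_p$, then $q_p(m,s)\le0$ by (4). If $m<\hat\alpha_p$, then (6) gives $q_p(m,u)\le0$, where $u+1$ is the first step after $s$ with $\theta\le m$. In both cases Lemma 5(a) gives $q_p(m,t)\le1+\varepsilon T/4$. Hence $\langle x_t-x_p,n(m)\rangle\ge R-1+3\varepsilon T/4$.

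*Case 2: $\alpha+\pi/2<m\le\alpha+\pi$.* The vector $\Delta_p$ has nonpositive components along $n(m)$ and $e(m+\pi/4)$. Apply Lemma 5(b).

*Case 3: $m>\alpha+\pi$.* Suppose at least $T/10$ steps of $(s,t]$ have $\theta\ge\alpha+7\pi/4$. Lemma 4 gives $u<s$ with $Z_\alpha(u)\ge Z_\alpha(s)+L/(32\varepsilon)$ and no heading at most $\alpha$ in $(u,s]$. The branch of $p$ has a step with heading at most $m_p<\alpha$. At its first step with heading at most $\alpha$, Lemma 3(b) for the stored route gives $Z_\alpha(s)+L\ge Z_\alpha(u)-3$, a contradiction.

So at least $0.89T$ headings lie in $(\alpha+\pi,\alpha+7\pi/4)$. Each such step advances at least $0.38$ along $e(\alpha+11\pi/8)$, and each other step loses at most $1.01$. The total advance exceeds $T/5$, while $\Delta_p$ has a negative component in this direction. ∎

### C. The Cost of Backtracking

**Lemma 8.** *After any iteration, let $F$ be the number of steps appended so far and $M$ the number of marks. Then*

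$$F\le2t+CRM/\eta^2 .$$

*Proof.* Fix $\omega\ge0$. Call a heading *near* if $-\pi\le\theta-\omega\le2\pi$, and *deep* if $\theta>\omega+2\pi$. A step with $\theta\le\omega$ is a *dip*. The dips split the nodes of the current route into consecutive *blocks*, some of which may be single nodes.

Let $D(\psi)=\sin\psi$ on $[0,\pi]$ and $D(\psi)=1$ for $\psi>\pi$. Give a dip the weight $-D(\omega-\theta)$, and any other step the weight $\xi(\theta-\omega)$. For a mark $p$ attached at $s$, define

$$G_p=Y_\omega(s)+(\text{weight of its branch})+35\varepsilon W_p+R\,\mathbf 1\{\bar\theta_p\text{ is near}\}.$$

Here $\bar\theta_p$ is a fixed median of the last $10R$ headings of the stored route. The number $W_p$ counts the near steps on the branch, together with those of the current route between $s$ and the end of its block.

The *top* of a block is the maximum of $Y_\omega$ over its nodes and of $G_p$ over the marks attached in it. Its *height* is its top minus $Y_\omega$ at its first node. Let $\Phi_\omega\ge0$ be the sum of the heights, and put $\Phi=\int_0^\infty\Phi_\omega\,d\omega$. The integrand vanishes for large $\omega$, and initially $\Phi=0$.

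*Appending a step.* A dip adds a block of height zero. For any other step, we claim that $Y_\omega(t+1)$ does not exceed the previous top of the last block.

We may assume $\xi(\theta-\omega)>0$, so that $\sin(\theta-\omega)>-\varepsilon$. Let $p$ be the guide, attached at $s$, and put $S=L+t-s$. Since $c_p(t)>\omega$, node $s$ is in the last block. By (7), $q_p(\omega,t)\ge-2\varepsilon S$. Hence

$$Y_\omega(t+1)\le\langle x_p,n(\omega)\rangle+R+4\varepsilon S.\tag{8}$$

Consider the longer of the branch and $(s,t]$. If at least half its steps are deep, Lemma 4 gives a node of the last block with $Y_\omega\ge Y_\omega(s)+S/(8\varepsilon^2)$. This proves the claim.

Otherwise, note that $\omega<m_p+\pi$, so fewer than $\kappa L$ branch steps have $\theta<\omega-\pi$. Therefore $W_p\ge S/5$, and the weight of the branch is at least $\langle\Delta_p,n(\omega)\rangle-2\varepsilon L$. It follows that

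$$G_p\ge\langle x_p,n(\omega)\rangle+5\varepsilon S+R\,\mathbf 1\{\bar\theta_p\text{ is near}\}.$$

With (8), this proves the claim unless $S<R/\varepsilon$ and $\bar\theta_p$ is not near.

In that last case $\kappa L<5R$, so $\bar\theta_p\ge m_p>\omega-\pi$. Thus $\bar\theta_p$ is deep. Apply Lemma 4 to the last $10R$ steps of the stored route. The excess it provides, $10R/(4\varepsilon^2)$, exceeds $2(S+1)$. The resulting node must therefore precede $s$, lie in the last block, and have $Y_\omega\ge Y_\omega(t+1)$. The claim follows.

So $\Phi_\omega$ grows only through the counts $W_p$: by at most $35\varepsilon$, and only if the step is near. Integrating, an appended step increases $\Phi$ by at most $330\varepsilon$.

*Creating a mark.* Before the accompanying cut, this increases $\Phi$ by at most $3\pi R$.

*Cutting.* Consider a cut from $t$ to $s$, with $T=t-s$. Let $H_0,\dots,H_l$ be the heights of the blocks meeting $[s,t]$. Let $-D_1,\dots,-D_l$ be the weights of the dips between them, and let $W$ count the near steps in $(s,t]$.

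A mark moved from block $i$ to node $s$ requires a height of at most

$$H_0+\dots+H_i-(D_1+\dots+D_i)+35\varepsilon W$$

in the surviving block. The other nodes and marks of that block require at most $H_0$. Hence $\Phi_\omega$ changes by at most $35\varepsilon W-g(\omega)$, where

$$g(\omega)=\min_{0\le i\le l}\,(D_1+\dots+D_i+H_{i+1}+\dots+H_l)\ge0 .$$

Let $K_j$ be the total weight of the steps after the $j$th dip that are not dips. Then $K_j\le\min\{2T,H_j+\dots+H_l\}$. Splitting the sum at the minimizing index gives $\sum_jD_jK_j\le2Tg(\omega)$. Integration yields

$$\int_0^\infty g(\omega)\,d\omega\ \ge\ \frac1{2T}\sum_{\substack{s<u<v\le t\\ \theta_u<\theta_v}}f(\theta_v-\theta_u),\qquad f(x)=\int_0^xD(\psi)\,\xi(x-\psi)\,d\psi .$$

Direct calculation gives $f=f_0+\varepsilon f_0'$, where

$$f_0(x)=\begin{cases}(\sin x-x\cos x)/2,&0\le x\le\pi,\\ 1+(\pi/2-1)\cos(x-\pi),&x\ge\pi.\end{cases}$$

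Thus $f\ge0$, and $f(x)\ge c_0\triangleq f_0(\beta)>0$ for $x\ge\beta$. A bend supplies at least $\eta^2T^2$ pairs with $\theta_v-\theta_u\ge\beta$. Every cut therefore increases $\Phi$ by at most $330\varepsilon T$, and a cut at a bend subtracts at least $c_0\eta^2T/2$ from this.

*Summation.* Let $U$ be the total length of the cuts at bends. Then $F=t+U+10RM$, and

$$0\le\Phi\le330\varepsilon(F+U+10RM)+3\pi RM-c_0\eta^2U/2 .$$

Since $\varepsilon/\eta^2$ is small, $U\le F/2+CRM/\eta^2$. The lemma follows. ∎

### D. Crossing a Strip

Call a state *$w$-sparse* if, for every $0<\rho\le w/\delta$, at most $\delta\rho$ defenders are within $\rho$ of the token. Use Cartesian coordinates $(X,Y)$ with the token at the origin.

**Theorem 2 (Strip Crossing).** *There is an absolute constant $C_1$ with the following property. Fix $\lambda\in(0,1/4)$, take $\eta$ sufficiently small in terms of $\lambda$, and let $\varepsilon^{-3}\le w\le d\le\lambda w/(50\varepsilon)$. Suppose that:*

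1. *the initial state is $w$-sparse;*
2. *the rectangle $Q=[-w,d+w]\times[-\lambda w,(1+\lambda)w]$ contains at most $(1-\lambda)w/2$ defenders;*
3. *$\mathcal X\subset[0,d]$ has measure greater than $C_1(\eta d+N'/\delta)$, where $N'$ defenders are within $2w/\delta$ of $[0,d]\times\{0\}$.*

*Then the attacker can force a $w$-sparse state with $|Y|\le2w$ and $X$ within $1$ of $\mathcal X$. It does so along an unblocked admissible route of between $\Lambda$ and $3d$ steps.*

*Proof.* Fix a defender strategy. On an admissible route, regularity on $(-t,t]$ shows that fewer than $2\eta t$ steps of $(0,t]$ have $\theta\ge\beta$. Hence $X(t)\ge t/2$. Lemma 5(a) on the same interval, whose low heading is $0$, gives $Y(t)\ge-1$.

At a blocked node, a chain of disks leads away from the token to a distance greater than $R$. So at least $R/300$ defenders lie within $R/100$ of it; call them its *witnesses*. In particular, the initial state is not blocked. By Lemma 7, different marks have disjoint sets of witnesses.

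*Step 1: a moving front.* Run the search while maintaining a number $P$, initially $0$. Increase $P$ by $\varepsilon$ for each appended or deleted step.

When a mark is created, choose a connected union of disks of the blocking cluster that comes within $2$ of the token and has diameter in $[\sigma,\sigma+3]$. Let $[Y^-,Y^+]$ be its projection on the $Y$-axis. Before cutting, replace $P$ by $\max\{P,Y^+\}$.

Stop when a node with $X\ge d$ passes both tests, when $P>w$ after an iteration, or when a cut makes $t\le0$. Regular routes in the search then have at most $3d$ steps.

By induction, all marks and all visited nodes satisfy

$$Y(x_p)+R_p(t)\le P+R+2,\qquad Y(u)\le P+R+4.\tag{9}$$

Indeed, the first inequality holds when a mark is created, and radii grow no faster than $P$. A step with $\sin\theta\le0$ raises $Y$ by at most $\varepsilon$. For a step with $\sin\theta>0$, its guide has $q_p(0,t)\ge0$, so the second inequality follows from the first.

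It follows that all witnesses, and the defenders of all chosen disks, started in $Q$. Thus $RM\le150w$. By Lemma 8,

$$F\le6d+Cw/\eta^2,\tag{10}$$

so the search stops.

*Step 2: no cut makes $t\le0$.* Let $j\ge RM/300$ be the number of witnesses. They started within $2F+R/100$ of the origin. Sparsity, together with $j\le w$, gives $j\le\delta(2F+R/100)$. Since $j=0$ or $j\ge R/300$, we get $j\le4\delta F$. If $t\le0$, Lemma 8 would give $F\le Cj/\eta^2\le4C\eta F$, which is impossible.

*Step 3: the front stays below $w$.* A defender with $Y\le P$ keeps this property, since $P$ moves faster than the defenders in both directions of the search. Consider a jump of $P$ to $Y^+$ that passes $j$ centers of chosen disks.

- If $Y^-\le P$, the jump is at most $(1+\eta)(2j+1)$.
- If $Y^->P$, all chosen centers are passed. Then $\sigma$ and $Y^+-Y^-$ are both at most $2(1+\eta)j$. By (9), $Y^--P\le R+6\le2\eta\sigma$. So the jump is at most $2(1+\eta)(1+2\eta)j$.

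Each defender is passed at most once. The jumps therefore total at most

$$(1+\eta)(1+2\eta)(1-\lambda)w+2M\le(1-\lambda/2)w .$$

By (10), the other increments total at most $2\varepsilon F\le\lambda w/3$. Hence $P<w$. The search thus ends with an unblocked admissible route that reaches $X\ge d$ and stays in $|Y|\le2w$.

*Step 4: a sparse stopping node.* Call a node $u\in[0,t]$ *good* if every subinterval of $(0,t]$ with endpoint $u$ has $\theta\ge\beta$ on at most a fifth of its steps. Any finite family of intervals has a subfamily with the same union and overlap at most two. So at most $C\eta d$ nodes are not good. For good $u$ and any node $v\in[0,t]$, we have $|X(u)-X(v)|\ge|u-v|/2$.

For defender $i$, let $u_i$ be a good node at which its distance to the token is least. If that distance is at most $\rho$ at a good node $u$, then

$$|u-u_i|/2\le2\rho+\varepsilon^3|u-u_i|,$$

so $|u-u_i|\le5\rho$.

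If a good node is not $w$-sparse, then for some $\rho\in[1,w/\delta]$ the interval of radius $5\rho$ about it contains more than $\delta\rho$ of the $u_i$. Only the $N'$ defenders of hypothesis 3 are involved. The same covering argument bounds the number of these nodes by $22N'/\delta$.

At least $|\mathcal X|/2$ nodes have $X$ within $1$ of $\mathcal X$, and $\Lambda\le\eta d$. For large $C_1$, one of these nodes is $w$-sparse and has index at least $\Lambda$. Every defender strategy thus admits a successful route, and backward induction gives the attacker a strategy. ∎

## V. Barrier and Security Strategies

### A. The Attacker's Dominance Region

We return to the original units, in which token steps have length about $r_k$. Set $w=\eta^7$. As $\eta\to0$,

$$\varepsilon/w\to0,\qquad w/\delta^2\to0 .\tag{11}$$

Call a compact set $A$ *reachable* if there is a constant $C_A$ such that the following holds for every sufficiently small $\eta$, and then for every sufficiently large $k$. Within $C_A/r_k$ rounds, the attacker can force a $(w/r_k)$-sparse state within distance $C_Aw$ of $A$. It must use a concatenation of unblocked admissible routes, each with at least $\Lambda$ steps.

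Call a Borel set *attainable* if all its compact subsets of positive area are reachable. Countable unions of attainable sets are attainable. Maximizing Gaussian measure therefore gives an attainable set $E$ that contains every other one up to a null set. Straight routes show that $E$ contains almost all of the disk of radius $\rho_0/2$ about $\mathbf a$.

Fix any Cartesian coordinates $(X,Y)$. For a bounded open interval $J$, let

$$\Psi_J(z)=\mu\bigl(J\times(-\infty,z]\bigr),\qquad\varphi_J=\Psi_J' .$$

The derivative exists almost everywhere.

**Lemma 9.** *Let $J_1,J_2\subset J$ be disjoint closed intervals. Let $\mathcal Z$ be the set of $z$ for which $\varphi_J(z)<1$ and $E$ meets $J_1\times\{z\}$ in positive length. Then $J_2\times\mathcal Z$ is attainable.*

*Proof.* By symmetry, assume that $J_1$ precedes $J_2$. Let $A\subset J_2\times\mathcal Z$ be compact with positive area. By Fubini's and Egorov's theorems, there are $\lambda\in(0,1/4)$, $\ell>0$ and a compact set $\mathcal Z'\subset\mathcal Z$ of positive length on which:

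- $\varphi_J\le1-4\lambda$;
- the horizontal slices of $A$ have length at least $\ell$;
- the difference quotients of $\Psi_J$ converge uniformly.

Choose a compact set $A'\subset E\cap(J_1\times\mathcal Z')$ of positive area. The attacker first reaches a sparse state within $C_{A'}w$ of a point $(X',z)\in A'$. By then each defender has moved at most $C_{A'}\varepsilon^3$.

We apply Theorem 2, with lengths divided by $r_k$, to the horizontal segment from the token to the right end of $J_2$. We take $\mathcal X$ to be the slice of $A$ at height $z$. The conditions on $w$ and $d$ hold for small $\eta$ and large $k$, by (11).

For fixed $\eta$ and large $k$, every Borel set in a fixed bounded region has $\mu_k$-mass at most $\varepsilon^3$ plus the $\mu$-mass of its $\varepsilon^3$-neighborhood. To see this, cover the region by finitely many small cells with $\mu$-null boundaries.

Hence the defenders now in the rectangle $Q$ have mass at most $\mu(J\times I)+\varepsilon^3$. Here $I$ is an interval within $O(w)$ of $z$, of length $(1+2\lambda+o(1))w$ as $\eta\to0$. Uniform differentiability bounds this mass by

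$$\bigl((1-4\lambda)(1+2\lambda)+o(1)\bigr)w\le(1-\lambda)w .$$

Each defender has mass $2r_k$, so hypothesis 2 holds.

The same estimate gives $r_kN'=O(w/\delta)$. By (11), $r_kN'/\delta=o(1)$, so hypothesis 3 holds. Theorem 2 brings the token to a sparse state within $(C_{A'}+3)w$ of $A$, in $O(1/r_k)$ further rounds. ∎

### B. Barrier Surface

We use two standard facts about sets of finite perimeter.

*Slicing* [14, Sec. 3.11]. On an open rectangle, the total variation of $\partial_X\mathbf 1_E$ equals the integral over $z$ of the essential variation of $\mathbf 1_E(\cdot,z)$.

*Decomposition* [15]. If a planar set has finite area and finite perimeter, its indicator is almost everywhere a countable signed sum of indicators of the interiors of rectifiable Jordan curves. The arclength measures of these curves sum to its perimeter measure.

**Theorem 3 (Attacker Win Condition).** *If $V<1$, there are $\nu_0>0$ and $k_0$ such that the attacker wins whenever $\nu\le\nu_0$ and $k\ge k_0$.*

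*Proof.* We first show that the perimeter measure of $E$ satisfies

$$|\nabla\mathbf 1_E|\le\mu .\tag{12}$$

Fix coordinates and an open rectangle $J\times I$. Apply Lemma 9 to all intervals with rational endpoints. For almost every $z$ we obtain the following: if a rational open interval $J'$ meets both the slice $E_z$ and its complement in positive length, then $\varphi_{J'}(z)\ge1$.

Suppose that $j+1$ successive points of $J$ are alternately density points of $E_z$ and of its complement. Between each consecutive pair there is such an interval $J'$. These intervals are disjoint, so $j\le\varphi_J(z)$. The essential variation of $\mathbf 1_E(\cdot,z)$ on $J$ is therefore at most $\varphi_J(z)$. By slicing,

$$|\partial_X\mathbf 1_E|(J\times I)\le\int_I\varphi_J(z)\,dz\le\mu(J\times I).$$

Hence $|\partial_e\mathbf 1_E|\le\mu$ for every unit vector $e$. So $\nabla\mathbf 1_E=\mathbf g\,\mu$ for a vector field $\mathbf g$. For a countable dense set of directions, $|\langle\mathbf g,e\rangle|\le1$ holds $\mu$-almost everywhere. This proves (12).

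Suppose that $E\cap\mathcal T$ has zero area. Since $E$ has finite perimeter, it or its complement has finite area. Apply the decomposition to that set. The resulting curves miss $\mathcal T$ and a neighborhood of $\mathbf a$, because the perimeter measure vanishes there.

Now $\mathbf 1_E$ is almost everywhere $1$ near $\mathbf a$ and $0$ on $\mathcal T$. Each component of $\mathcal T$ is therefore separated from $\mathbf a$ by one of the curves. Finitely many of them form a fence with $\mathcal H_{\mathcal C}\le\mu$, contradicting $V<1$.

Thus some compact set $A\subset\mathcal T$ is reachable. Fix $\eta$ so small that $2C_Aw<\operatorname{dist}(A,\partial\mathcal T)$, and set $\nu_0=\nu_1(\eta)$. For large $k$, Lemma 1 lets the attacker follow its token strategy without capture and finish within $2\Lambda r_k$ of the token. It is then inside $\mathcal T$. ∎

### C. Optimal Team Size

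Let $N^*(r,\nu)$ be the least number of defenders that can be placed outside $B_0$ so that the attacker does not win. Let $L^*$ be the infimum of the total lengths of fences that avoid $B_0$.

**Theorem 4 (Team Size).** *For fixed $\mathcal T$ and $B_0$,*

$$\lim_{(r,\nu)\to(0,0)}2r\,N^*(r,\nu)=L^*,$$

*with no condition on the relative rates of $r$ and $\nu$. If $\mathcal T$ is connected and its convex hull is disjoint from $B_0$, then*

$$L^*=\min\{2\pi\rho_0,\ \operatorname{Per}(\operatorname{conv}\mathcal T)\}.$$

*Proof.* Stationary defenders on a nearly shortest fence give the upper bound.

Suppose that $r_k,\nu_k\to0$ and that successful teams have $2r_kN_k\le L'<L^*$. Along a subsequence, their mass distributions converge to a measure $\mu$ of total mass at most $L'$. A fence with $c\mathcal H_{\mathcal C}\le\mu$ and $c>0$ avoids $B_0$, so $V\le L'/L^*<1$. This contradicts Theorem 3.

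For the last assertion, $\partial B_0$ and $\partial\operatorname{conv}\mathcal T$ are fences. Conversely, given a fence avoiding $B_0$, consider the component of its complement that contains $B_0$. If it is bounded, every line meeting $B_0$ meets the fence at least twice. If it is unbounded, the same holds for every line meeting $\mathcal T$. Crofton's formula gives the required lower bound in each case. ∎

## VI. Examples and Comparison

**A ring.** Let $\mu$ be $c$ times arclength on a circle that separates $\mathcal T$ from $B_0$. Then $V=c$. A ring whose disks cover 99% of its length is therefore penetrated at some fixed positive speed ratio, however finely it is divided among defenders.

**A cloud.** If $\mu$ has a density with respect to area, then $V=0$, whatever its total mass. This also shows that $\nu_0$ must depend on $\mu$. At fixed $\nu$, enough defenders in a sufficiently thin annulus can gather on its middle circle before the attacker arrives.

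**A relay.** In the perimeter game of [5], a large relay holds about $(1+\nu)/(1-\nu)$ times the length held by stationary defenders. That advantage vanishes with $\nu$. Theorem 4 shows that for a fixed geometry the same is true of every defense in the plane, including those that leave the perimeter to block, surround or delay the attacker.

## VII. Conclusion

For large teams and sufficiently small speed ratio, the planar game is decided, apart from the critical case $V=1$, by whether the defenders' mass supports a separating fence. The main step is that the attacker can cross a strip holding slightly fewer defenders than are needed to span it. The region it can reach then has perimeter measure at most the defenders' mass distribution. The attacker's strategy comes from backward induction, and our bound on the speed ratio is far from practical values. An explicit feedback law, and the correction to the barrier at a given positive speed ratio, remain to be found.
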